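\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\tO{\widetilde O}
\def\RR{\tau_{\rm RR}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Two-stage group testing at fixed prevalence:\\[2mm]
a phase transition, and non-optimality of\\[2mm] random pools at small prevalence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract}
\smallskip

Group Testing identifies the defectives among $N$ objects through tests which reveal whether a pool contains one. We study two-stage algorithms with error-free tests, when the objects are defective independently with a fixed probability $p$ and $N\to\infty$. Let $\tau(p)$ be the least mean number of tests per object needed for exact detection. For every $p$ we prove that $\tau(p)$ is a sharp threshold even for algorithms which may err. We then determine $\tau(p)$, over all pool designs, up to $o(p^{2+\gamma}\log^2p)$ as $p\to0$, where $\gamma\simeq0.041$. Regular-regular random graphs, conjectured by M\'ezard, Tarzia and Toninelli to be the best random pools for small $p$, are best among all locally tree-like designs up to $O(p^{2.9})$. However, for every sufficiently small $p$, no such design is optimal. The gap is of order $p^{2+\gamma}\log^2p$ and we compute its prefactor. It is attained asymptotically by gluing affine planes, which contain many short loops.

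\section{Introduction}

In {\sl Group Testing} (GT) one has to find the defective members of a population by testing pools, each test telling only whether its pool contains a defective. The problem arose in blood screening \cite{Dorfman} and has since appeared in molecular biology, communications and data storage. A review can be found in \cite{AJS}.

We consider error-free tests and the Bernoulli scheme, in which the variables $x_1,\dots,x_N$ are independent and equal one (defective) with probability $p$. A {\sl two-stage} algorithm performs a fixed set of tests in parallel, followed by a second set chosen in view of the first outcomes. It is {\sl exact} if it always returns $x$, and {\sl approximate} otherwise. We denote by $\tau(p)$ the least mean number of tests per variable of an exact two-stage algorithm, in the limit $N\to\infty$ at fixed $p$.

Berger and Levenshtein \cite{Berger} showed that the optimal number of tests is of order $Np|\log p|$ when $p=N^{-\beta}$, $0<\beta<1$. M\'ezard and Toninelli \cite{MezTon} proved that $\tau(p)=p|\log p|/(\log2)^2+O(p)$, the leading term being attained by {\sl regular-regular} graphs, with $L$ tests per variable and $K$ variables per test. M\'ezard, Tarzia and Toninelli \cite{MTT} computed the cost of random pools with arbitrary degree profiles and raised the question of the optimal design at fixed $p$. They conjectured that for small $p$ the best random design is regular-regular, and their numerical search found only minute gains from mixing two adjacent degrees. Aldridge \cite{AldCons} later gave an explicit lower bound on $\tau(p)$, and found regular-regular designs to be very close to optimal in the variant where all defectives must be retested.

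The lower bounds of \cite{MezTon,AldCons} rest on the FKG inequality, by which short loops can only increase the number of undetermined zeros. This suggests that a locally tree-like graph, and hence a random one, should be the best first stage. Our main result is that this is false for every sufficiently small $p$. Regular-regular graphs are best among locally tree-like designs up to $O(p^{2.9})$, but they exceed $\tau(p)$ by an amount of order $p^{2+\gamma}\log^2p$, $\gamma\simeq0.041$. We determine this gap asymptotically, with a lower bound valid for all designs and a matching construction. The gap is numerically small, but it dictates the structure of the optimal pools: they must have at least of the order of $p^{-1}\log^2p$ loops of length six per variable.

The mechanism involves the defectives. A defective is identified in the first stage when all the other members of one of its pools are cleared by negative tests. Loops of length six correlate these members and make the event more likely. Loops of length eight correlate the different pools of the defective, which is harmful. Many loops of the first kind force many of the second, and the best balance is reached by gluing affine planes along their lines.

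We also show that $\tau(p)$ is the right quantity for approximate algorithms. For $p=N^{-\beta}$ these reach the information theoretic bound \cite{Scarlett,COGHL}, and so are cheaper than exact ones. For every fixed $p$ we prove instead that a non-detection/detection phase transition takes place precisely at $N\tau(p)$ tests.

Sec.~\ref{design} introduces the notation and the cost of regular-regular graphs. In Sec.~\ref{approx} we establish the phase transition. In Sec.~\ref{exact} we determine the optimal pools, using an expansion in short loops which is proved in Sec.~\ref{loops}. Open problems are collected in Sec.~\ref{persp}.

\section{Pool design: sure variables and regular-regular graphs}
\label{design}

A {\sl design} $G$ is the bipartite graph of the first stage, with $N$ variables $i,j,\dots$ and $M$ tests $a,b,\dots$. We identify a test with its pool, assumed non-empty, and write $k_a=|a|$. The set of tests containing $i$ is $\cN_i$. Distinct variables are {\sl neighbors} if $s(i,j):=|\cN_i\cap\cN_j|\ge1$, and {\sl twins} if $s(i,j)\ge2$. An {\sl $n$-loop} is a cycle of length $n$ in the bipartite graph. Throughout,
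$$q=1-p,\qquad \rho=-\log q,\qquad \ell=|\log p|.$$

A variable is a {\sl sure zero} if it belongs to a negative test, and a {\sl sure one} if it belongs to a positive test whose other members are sure zeros. Otherwise it is {\sl undetermined}. An exact algorithm needs one test in the second stage for each undetermined variable, and this suffices \cite{Knill,MezTon}. Let $u_i$ and $v_i$ be the probabilities that $i$ is undetermined given $x_i=0$ and given $x_i=1$. The mean number of tests and its optimum are then
\begin{equation}
T(G)=M+\sum_i(qu_i+pv_i),\qquad \tau(p)=\inf_G T(G)/N .
\end{equation}
The infimum is over designs of all sizes. It equals the large $N$ limit of the optimum because designs can be placed side by side.

We use the Harris--FKG inequality \cite{Harris}: increasing functions of independent variables are non-negatively correlated. In particular a product measure conditioned on an increasing event dominates that product measure. Setting
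$$h(k)=-\log(1-q^{k-1}),\qquad m=\sup_{k\in[2,\infty)}kh(k)<\infty,$$
the inequality gives, as in \cite{MezTon},
\begin{equation}
\label{fkg}
u_i\ge\exp\Big(-\sum_{a\in\cN_i}h(k_a)\Big),
\end{equation}
with equality if $i$ has no twin.

For degrees $L\ge1$ and $K\ge2$ let
$$z=1-q^{K-1},\qquad f=z^{L-1},\qquad \sigma=\big(q(1-f)\big)^{K-1},\qquad V=(1-\sigma)^L .$$
In the absence of short loops, $\sigma$ is the probability that a given test makes a given defective a sure one, and $v_i=V$. The limiting cost per variable of the random regular-regular graph is therefore \cite{MTT}
\begin{equation}
F(L,K)=F_0(L,K)+pV(L,K),\qquad F_0(L,K)=L/K+qz^L .
\end{equation}
We write $\RR(p)$ for the infimum of $F$ over integers $L,K$.

A small example shows that loops can help. Take the vertices of the complete graph on seven points as tests and its $21$ edges as variables. Then $(L,K)=(2,6)$, there are no twins, and $v_i=1-q^{20}$. At $p=0.1$ this gives $T/N\simeq0.5721$, whereas $F(2,6)\simeq0.5760$.

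\section{Approximate algorithms: the phase transition}
\label{approx}

In this section both stages and the inference procedure are arbitrary. Following the method used for one stage in \cite{AldInd,COGHL,BPS}, we look for variables whose value affects no test.

\begin{theorem}
\label{thm1}
Fix $p\in(0,1)$ and $\eta>0$, and let $N\to\infty$. There are exact two-stage algorithms which use at most $(\tau(p)+\eta)N$ tests with probability tending to one. For any two-stage algorithm, the probability of returning $x$ correctly after at most $(\tau(p)-\eta)N$ tests tends to zero.
\end{theorem}

\begin{proof}
The first claim is the law of large numbers for disjoint copies of a nearly optimal design. For the second we may take the algorithm deterministic, since the bounds below are uniform, and we may assume $M\le N$. Fix a large integer $R$, and write $o_R$ for the limit $N\to\infty$ followed by $R\to\infty$.

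Call a first stage test {\sl small} if it has at most $R$ members, and a variable {\sl light} if it lies in at most $R^2$ small tests. At most $N/R$ variables are not light. Let $G^*$ consist of the light variables and the small tests restricted to them. Its number of undetermined variables has mean at least $\tau N(1-1/R)-M$. The variance is $O(N)$ at fixed $R$, because the degrees are bounded.

Let $W$ be the set of light variables which are not sure zeros in $G$. Let $U_1$ consist of the $i\in W$ such that every small test containing $i$ has another member in $W$. Both sets are determined by the first stage outcomes. An undetermined variable of $G^*$ belongs to $U_1$ unless it, or one of its neighbors in $G^*$, lies in a negative test which is not small. The mean number of these exceptions is at most $(1+R^3)N\max_{k>R}kq^k=o_R(N)$. Hence $M+|U_1|\ge(\tau-\eta/2)N$ with probability $1-o_R(1)$.

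Condition on first stage outcomes for which this holds and the algorithm uses at most $(\tau-\eta)N$ tests. The second stage then has at most $|U_1|-\eta N/2$ tests. The conditioning fixes the sure zeros and imposes an increasing event on the other variables, so the law of $(x_i)_{i\in W}$ dominates the product law.

Consider the traces on $W$ of the small tests and of the second stage tests. There are at most $N$ traces; call one {\sl short} if it has at most $R$ members. Delete from the short traces every variable lying in more than $R^4$ of them. At most $N/R^3$ variables are deleted, and they lie in at most $N/R$ small tests. Let $U_2$ be the set of remaining variables of $U_1$ which are not now alone in a short trace. For large $R$,
$$|U_2|\ge\eta N/2-N/R^3-N/R\ge\eta N/4 .$$

Call $i\in U_2$ {\sl hidden} if every short trace containing it contains a defective other than $i$. Under the product law, \eqref{fkg} and Jensen's inequality show that the mean number of hidden variables is at least
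$$|U_2|e^{-mN/|U_2|}\ge\theta N,\qquad\theta=(\eta/4)e^{-4m/\eta}.$$
Note that $\theta$ does not depend on $R$. The variance is again $O(N)$ at fixed $R$. As this number increases with $x$, it exceeds $\theta N/2$ with conditional probability tending to one.

By domination, the mean number of variables lying in a trace which is not short and has at most one defective is at most $N\max_{k>R}k^2q^{k-1}=o_R(N)$. The same bound holds, without conditioning, for the first stage tests which are not small. Thus, with probability $1-o_R(1)$, either the algorithm uses too many tests, or there are $\theta N/4$ variables all of whose tests contain some other defective.

Flipping one such variable changes neither the pools nor the outcomes of either stage. It multiplies the probability of $x$ by at least $\min(p/q,q/p)$. Each list of outcomes is decoded correctly for at most one $x$. So the correctly decoded configurations having $\theta N/4$ such variables have total probability $O(1/N)$.
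\end{proof}

\section{Exact algorithms: optimal pools for small $p$}
\label{exact}

In this section we evaluate $\tau(p)$ for small $p$. The answer involves the constants
\begin{gather*}
\sigma_*=\tfrac12e^{-2/\log2},\qquad \gamma=-\log_2(1-\sigma_*)\simeq0.0408,\qquad \nu=\frac{\sigma_*}{1-\sigma_*}\simeq0.0287,\\
A=\log2-\nu\big(1+(\log2)^2\big)\simeq0.651,\qquad \kappa=\frac{A^2}{2(\log2)^6}\simeq1.91 .
\end{gather*}

\begin{theorem}
\label{thm2}
As $p\to0$,
\begin{equation}
\label{main}
\tau(p)=\min_{L,K}\Big\{F(L,K)-\kappa\,p^2\ell^2\,V(L,K)\Big\}+o(p^{2+\gamma}\ell^2),
\end{equation}
and $\RR(p)-\tau(p)=\Theta(p^{2+\gamma}\ell^2)$. The glued planes of Sec.~\ref{planes} attain \eqref{main} to the stated accuracy.
\end{theorem}

\begin{theorem}
\label{thm3}
{\rm(a)} There are $C,p_0>0$ such that for each fixed $p<p_0$, every sequence of designs in which only $o(N)$ variables lie on $6$-loops satisfies
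$$\liminf_{N\to\infty}T/N\ \ge\ \RR(p)-Cp^{2.9}\ >\ \tau(p).$$
{\rm(b)} Any family of designs with $T/N=\tau(p)+o(p^{2+\gamma}\ell^2)$ as $p\to0$ has at least $\big(\frac A{12\nu}-o(1)\big)N(\log_2p)^2/p$ loops of length six.
\end{theorem}

Part (a) applies to every locally tree-like random ensemble. This includes those of \cite{MTT} with fixed bounded or Poisson degree profiles.

From now on $p$ is small, and all estimates refer to $p\to0$ and are uniform in $N$ and in the design. We write $X\lesssim Y$, or $X=\tO(Y)$, if $|X|\le\ell^CY$ for an absolute constant $C$. The letter $c$ denotes positive absolute constants, and $\eps=1/100$.

\subsection{Optimal degrees}

As in \cite{MezTon}, we share the cost of each test among its members. For a list $\mathbf k=(k_1,\dots,k_d)$ of reals in $[2,\ell^2/p]$ let
$$\cC(\mathbf k)=\sum_a\frac1{k_a}+q\exp\Big(-\sum_ah(k_a)\Big).$$
Let $\cC_{\min}$ be the infimum over lists of all lengths. A list is {\sl efficient} if $\cC(\mathbf k)\le\cC_{\min}+2p^{1+\eps}$.

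\begin{lemma}
\label{degrees}
There is a set $\cL$ of integers $L=\log_2(1/p)+O(1)$, and there are integers $K_L$, $L\in\cL$, with the following properties.

{\rm(a)} At $K=K_L$ we have $\partial_KF\lesssim p^3$ and
\begin{equation}
\label{asym}
(pK,\ z,\ f/p,\ \sigma)=\Big(\log2,\ \frac12,\ \frac2{(\log2)^2},\ \sigma_*\Big)+O(1/\ell),\qquad V=\Theta(p^\gamma).
\end{equation}
Moreover $|K_L/K_{L'}-1|\ge c/\ell$ for $L\ne L'$.

{\rm(b)} An efficient list has length $L\in\cL$. With $K=K_L$ and $\delta_a=k_a/K-1$, it satisfies $\sum_a\delta_a^2=O(p^\eps)$ and
\begin{equation}
\label{convex}
\cC(\mathbf k)\ge F_0+\frac KL\,\partial_KF_0\sum_a\delta_a+cp\sum_a\delta_a^2 .
\end{equation}

{\rm(c)} $\RR=\min_{L\in\cL}F(L,K_L)=\cC_{\min}+O(p^{1+\gamma})$. If $F_0(L,K)\le\RR$, the list of $L$ copies of $K$ is efficient.
\end{lemma}

\begin{proof}
We use $h=h(k)\le\ell$ as a coordinate. With $g(h)=-\log(1-e^{-h})$ we have
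$$1/k=\psi(h):=\frac{\rho}{\rho+g(h)},\qquad \rho kh=hg(h)+\rho h .$$
The function $hg(h)$ vanishes at $0$ and $\infty$ and has a unique, non-degenerate maximum at $\log2$. So $m=\Theta(1/p)$, and it is attained at some $h_0=\log2+O(p)$. At $\log2$ one finds $(1/g)'=(\log2)^{-2}$ and $(1/g)''=2(1-\log2)/(\log2)^3>0$. Hence $\psi'$ and $\psi''$ are positive and $\Theta(p)$ on a fixed closed interval $I$ around $\log2$.

Put $h_a=h(k_a)$, $S=\sum_ah_a$ and $S_*=\log(qm)=\ell+O(1)$. Then
$$\cC-\frac{1+S_*}m=\sum_a\frac1{k_a}\Big(1-\frac{k_ah_a}m\Big)+\frac{e^{S_*-S}-1+S-S_*}m .$$
All terms on the right are non-negative, and the $a$-th is $\Theta(p(h_a-h_0)^2)$ for $h_a\in I$. The choice $d=\lfloor S_*/h_0\rfloor$, $h_a=S_*/d$ makes the right side $O(p/\ell)$. It is therefore $O(p/\ell)$ for every efficient list, and $S=S_*+o(1)$.

No entry of an efficient list has $pk_a>\sqrt\ell$, since deleting it would lower $\cC$ by $1/k_a-O(ph_a)\ge1/(2k_a)\ge p/(2\ell^2)$. Thus $1-k_ah_a/m=o(1)$ and $h_a=\log2+o(1)$ for all $a$. It follows that $d=O(\ell)$ and $\sum_a(h_a-h_0)^2=O(1/\ell)$. By Cauchy--Schwarz, $S=dh_0+O(1)$. This confines $d$ to a window $\cL$ of the stated form.

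For $L\in\cL$ the function $\cC$ is symmetric on $I^L$, with Hessian at least $cp$. Its minimum is at $h_a\equiv h^*_L$, where $qe^{-Lh^*_L}=\psi'(h^*_L)$. This equation gives first $h^*_L=\log2+O(1/\ell)$, and then
$$e^{-Lh^*_L}=p(\log2)^{-2}\big(1+O(1/\ell)\big).$$
Therefore \eqref{asym} holds whenever $|h(K)-h^*_L|\le\ell^{-2}$.

Let $K_L$ minimize $F(L,\cdot)$ among the integers with $h(K)\in I$. Comparison with the integer nearest to $h^{-1}(h^*_L)$ gives
\begin{equation}
\label{compare}
F(L,K_L)\le\min_{I^L}\cC+O(p^{1+\gamma}),
\end{equation}
whence $L(h(K_L)-h^*_L)^2=O(p^\gamma)$. This proves \eqref{asym}. It also separates the $K_L$, because $Lh(K_L)$ is independent of $L$ up to $O(1/\ell)$. Since $\partial_K^2F\lesssim p^3$ near $K_L$ and $F(L,K_L\pm1)\ge F(L,K_L)$, we get $\partial_KF\lesssim p^3$.

For an efficient list, convexity gives $\sum_a(h_a-h^*_L)^2=O(p^\eps)$, and so $\sum_a\delta_a^2=O(p^\eps)$. To obtain \eqref{convex}, expand $\cC$ around $h_a\equiv h(K_L)$, where its partial derivatives are $o(p)$. Then substitute $h_a-h(K)=Kh'(K)\delta_a+O(\delta_a^2)$, with $|Kh'(K)|=\Theta(1)$.

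Finally, \eqref{compare} gives $\min_{L\in\cL}F(L,K_L)\le\cC_{\min}+O(p^{1+\gamma})$. If $K>\ell^2/p$, then $Kh(K)\le1$ and so $F_0\ge q$. Any pair with $F_0\le\min_{L\in\cL}F(L,K_L)$ thus gives an efficient list, and (c) follows.
\end{proof}

Whenever $L\in\cL$ is fixed we take $K=K_L$. We write $F_L,V_L$ for the corresponding values of $F,V$ when the dependence on $L$ matters.

\subsection{Reduction to nearly regular graphs}

We measure the $4$-loops through a variable by
$$w_i=\sum_{j\text{ twin of }i}2^{s(i,j)} .$$
A design is {\sl nearly regular} of degree $L\in\cL$ if every variable has degree $L$ and $w_i=O(p^{\eps-1})$, and the test sizes are $n_a=K(1+e_a)$ with $-1\le e_a\le O(p^{\eps/2})$. Its {\sl defect} is
$$\cE=\sum_iw_i+p^{-2}\sum_ae_a^2 .$$

\begin{lemma}
\label{reduce}
Every design $G$ has disjoint nearly regular subgraphs $G_L$, $L\in\cL$, with $N_L\ge0$ variables, such that
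\begin{align*}
T(G)\ge{}&\Big(N-\sum_LN_L\Big)\RR\\
&+\sum_L\Big[N_LF_0+\frac{K^2}L\partial_KF_0\sum_ae_a+p^{2+2\eps}\cE+p\sum_iv_i\Big],
\end{align*}
where the $L$-th bracket is computed in $G_L$.
\end{lemma}

\begin{proof}
Let $G'$ be $G$ without its tests of size larger than $\ell^2/p$. In $G'$ put $\cC_i=\sum_{a\in\cN_i}1/k_a+qu_i$. Call $i$ {\sl good} if $\cC_i\le\RR+p^{1+\eps}$, and {\sl bad} otherwise. A good variable lies in no test of size one. By \eqref{fkg} and Lemma~\ref{degrees}(c), the sizes of its tests form an efficient list.

We first sharpen \eqref{fkg} for a good variable $i$. Give each neighbor of $i$ an independent copy in each test of $i$, so that \eqref{fkg} is an equality. Now merge the copies, one twin at a time. Merging those of $j$ increases $u_i$ by
$$\EE\big[(p-p^{|O|})\,\mathbf 1(\emptyset\ne O\subset\cN_j)\big]\ge0,$$
where $O$ is the set of tests of $i$ with no defective outside $\{i,j\}$.

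During the first $\lfloor1/(p\ell)\rfloor$ mergers, the variables already merged are all zero with probability $1-o(1)$. Given this, the tests belong to $O$ independently, with probabilities $1/2+O(1/\ell)$. Every value of $O$ thus has probability at least $cp$. A set of $s\ge2$ tests has at least $2^{s-2}$ subsets of size two or more, so $u_i$ exceeds the bound \eqref{fkg} by at least $cp^2\min(w_i,1/(p\ell))$. Since $i$ is good, this forces $w_i=O(p^{\eps-1})$. With \eqref{convex} we obtain
\begin{equation}
\label{good}
\cC_i\ge F_0+\frac KL\,\partial_KF_0\sum_{a\in\cN_i}\delta_a+cp\sum_{a\in\cN_i}\delta_a^2+cp^2w_i .
\end{equation}

If a bad variable lies in $d_i$ tests of size at most $1/p$, then $\cC_i\ge pd_i$. As $\RR=O(p\ell)$, it follows that
\begin{equation}
\label{bad}
\cC_i\ge\RR+cp^{1+\eps}d_i/\ell .
\end{equation}

Let $G_L$ consist of the good variables of degree $L$ in $G'$ and of their tests in $G'$, restricted to these variables. It is nearly regular. By the separation of the $K_L$, no test occurs in two of the $G_L$. So a test $a$ of $G_L$ has lost $\bar n_a=k_a-n_a$ variables, all bad, and $\delta_a=e_a+\bar n_a/K$. Consequently
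$$e_a^2=O(pn_a\delta_a^2+p\bar n_a),\qquad n_a\delta_a=Ke_a+O(Ke_a^2+\bar n_a).$$

Now sum \eqref{good} and \eqref{bad}. By the first relation, the remainder terms give each $G_L$ a surplus of at least $c\ell^{-1}(p^{2+\eps}\cE+p^{1+\eps}\sum_a\bar n_a)$. We have $K\partial_KF_0\lesssim pV$, because $\partial_KF\lesssim p^3$ and $K\partial_KV\lesssim V$. The surplus therefore absorbs the error in the second relation and leaves at least $p^{2+2\eps}\cE$.

It remains to check that $T(G)\ge\sum_i\cC_i+p\sum_L\sum_iv_i(G_L)$. Let $i$ be an undetermined zero of $G'$, or an undetermined one of $G_L$. It is undetermined in $G$ unless some deleted test $a$ has no defective outside $\{i\}$ and contains $i$ or, in the second case, a neighbor of $i$ in $G_L$. The mean number of variables lost in this way because of $a$ is $O(\ell k_aq^{k_a-1})$. This is less than one, which is what $a$ contributes to $M$.
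\end{proof}

\subsection{Lower bound over all designs}
\label{lower}

In a nearly regular design, set
$$\omega_j=w_j+p^{-1}\sum_{b\in\cN_j}e_b^2,\qquad \Omega_i=\omega_i+p\sum_{j\text{ neighbor of }i}\omega_j .$$
Double counting gives $\sum_i\Omega_i\lesssim\cE$. Treating the tests with $|e_a|\le p^{0.95}$ and the others separately, we also get
\begin{equation}
\label{sume}
\sum_a|e_a|\lesssim p^{1.95}N+p^{1.05}\cE .
\end{equation}
Call $i$ {\sl clean} if $\Omega_i<1$. A clean variable has no twin, so it is the only common member of any two of its tests. Let $Y_n$ be the number of $n$-loops all of whose variables are clean. The following expansion is proved in Sec.~\ref{loops}.

\begin{proposition}
\label{expansion}
For a nearly regular design with $N$ variables,
\begin{align*}
\sum_iv_i\ge{}& NV+\frac{K^2}L\partial_KV\sum_ae_a+\nu Vf^2\Big[(4\nu+o(1))\,pY_8-(3A+o(1))\,Y_6\Big]\\
&+\tO\big(pV\cE+p^{1.95}N\big).
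\end{align*}
If $\cE=0$, this holds with equality.
\end{proposition}

Insert the proposition in Lemma~\ref{reduce}. The terms linear in $e_a$ add up to $(K^2/L)\partial_KF\sum_ae_a\lesssim p\sum_a|e_a|$, which is controlled by \eqref{sume}. Since $2\eps<\gamma<0.05$, all errors proportional to $\cE$ are absorbed by $p^{2+2\eps}\cE$. The other errors are $O(p^{2.9}N)$.

We next bound $Y_8$ in terms of $Y_6$. For an ordered pair of distinct tests $(a,a')$ of $G_L$, let $n(a,a')$ count the clean $6$-loops through both. These numbers add up to $6Y_6$, and at most $N_LL^2$ of them are non-zero. Two such loops, with third tests $b$ and $b'$, give a clean $8$-loop on $a,b,a',b'$ unless $b\cap a=b'\cap a$ or $b\cap a'=b'\cap a'$. For given $b$ this excludes at most $2L$ choices of $b'$. Each $8$-loop arises at most eight times, so by Cauchy--Schwarz
\begin{equation}
\label{cs}
8Y_8\ge\sum_{(a,a')}n(a,a')\big(n(a,a')-2L\big)\ge\frac{36\,Y_6^2}{N_LL^2}-12LY_6 .
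\end{equation}

Write $Y_6=y_LN_LAL^2/(12\nu p)$ in $G_L$. By \eqref{asym}, $A^2L^2f^2/8=(\kappa+o(1))p^2\ell^2$. We conclude that every design satisfies
\begin{align}
\label{final}
T(G)\ge{}&\Big(N-\sum_LN_L\Big)\RR-O(p^{2.9}N)\nonumber\\
&+\sum_LN_L\Big[F_L+\kappa p^2\ell^2V_L\big((1+o(1))y_L^2-(2+o(1))y_L\big)\Big].
\end{align}
Since $y^2-2y\ge-1$, this gives
\begin{equation}
\label{lowerbound}
\tau(p)\ge\min_{L\in\cL}\big\{F_L-\kappa p^2\ell^2V_L\big\}-o(p^{2+\gamma}\ell^2).
\end{equation}

\subsection{Optimal pools: glued planes}
\label{planes}

Fix $L\in\cL$. By the prime number theorem there is a prime $r=(1+o(1))A/(2\nu pL)$. Put $Q=\lfloor K/r\rfloor$, which is of order $L$.

A {\sl plane} has the $r^2$ points of $\mathbb F_r^2$ as variables and the $Lr$ lines in $L$ fixed directions as tests. This is a classical pool design \cite{KS,TM}. A {\sl star} is a single variable with $L$ tests. We call both {\sl blocks}, and glue them so that each test is shared by $Q$ planes and $K-Qr$ stars.

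To do so, start from the following bipartite graph of tests and blocks. It has $Lr$ tests, $Q$ planes each joined to all the tests, and $K-Qr$ partitions of the tests into $r$ stars. Take a finite cover of this graph with girth larger than eight. Every finite graph has such a cover, because free groups are residually finite. In the cover, give each block its own variables and identify its tests with the adjacent test nodes.

The resulting design is regular-regular with degrees $L,K$. A loop of length at most eight projects to a closed walk on a tree of tests and blocks. The walk visits each of its tests once, so it enters and leaves that test through the same block. The loop therefore lies in a single plane. In particular there are no twins, $\cE=0$ and $u_i=z^L$.

A fraction $Qr/K=1-o(1)$ of the variables lies in planes. A plane has $\binom L3r^2(r-1)$ loops of length six and at most $(Lr)^4/8$ of length eight. Thus
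$$\frac{3AY_6}N=(1+o(1))\frac{A^2L^2}{4\nu p},\qquad \frac{4\nu pY_8}N\le(1+o(1))\frac{A^2L^2}{8\nu p}.$$
The equality case of Proposition~\ref{expansion} gives $T/N\le F_L-(\kappa-o(1))p^2\ell^2V_L$. For the best $L$ this matches \eqref{lowerbound}.

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
The expression minimized in \eqref{main} lies between $F_0$ and $F$. By Lemma~\ref{degrees}, only pairs with $L\in\cL$ and $K=K_L(1+O(p^{\eps/2}))$ can minimize it. For these pairs $F\ge F_L$ and $V=(1+o(1))V_L$. The minima in \eqref{main} and \eqref{lowerbound} therefore agree up to $o(p^{2+\gamma}\ell^2)$. Since $V_L=\Theta(p^\gamma)$, Theorem~\ref{thm2} follows.

Under the hypothesis of Theorem~\ref{thm3}(a) we have $N_Ly_L=o(N)$ as $N\to\infty$, because the degrees of $G_L$ are bounded at fixed $p$. The claim then follows from \eqref{final} and Theorem~\ref{thm2}. Under the hypothesis of (b), \eqref{final} forces $\sum_LN_L=(1-o(1))N$ and $\sum_LN_L(y_L-1)^2=o(N)$, which gives the stated number of loops.
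\end{proof}

\section{Undetermined ones: the loop expansion}
\label{loops}

In this section we prove Proposition~\ref{expansion}. We first treat the neighbors of a defective as independent, and then switch on their correlations continuously.

\subsection{Independent neighbors}

Fix a variable $i$ of a nearly regular design. For $a\in\cN_i$ let $J_a$ be the set of members of $a$ other than $i$ and its twins, and let $J$ be the disjoint union of the $J_a$.

To $j\in J_a$ we attach $L-1$ {\sl clauses}: for each $b\in\cN_j\setminus\{a\}$, the set of members of $b$ other than $j$ and its twins. These tests $b$ do not contain $i$, and the clauses of $j$ are pairwise disjoint. A clause is {\sl satisfied} if it contains a defective. Let $B_j$ be the indicator that $x_j=1$ or all clauses of $j$ are satisfied. It depends only on $D_j$, the union of $\{j\}$ and the clauses of $j$.

Call $a\in\cN_i$ {\sl open} if $B_j=0$ for all $j\in J_a$. If $x_i=B_j=1$, then $j$ is not a sure zero. Hence
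\begin{equation}
v_i\ge\PP(\text{no test is open}),
\end{equation}
with equality if there are no twins. Put $\sigma_a=\PP(a\text{ is open})$ and $\sigma^0_a=\prod_{j\in J_a}\PP(B_j=0)$.

As a function of the clause sizes, $\log\PP(B_j=0)$ has first derivatives $O(p^2)$ and second derivatives $O(p^3)$, for all sizes up to $K(1+O(p^{\eps/2}))$. So there is $\chi=O(p)$, depending only on $p,L,K$, such that
$$\log\PP(B_j=0)=\log\big(q(1-f)\big)-\chi\sum_{b\in\cN_j\setminus\{a\}}e_b+\tO(p^2\omega_j).$$
Summing over $j\in J_a$ gives $\log(\sigma_a^0/\sigma)=X_a+\tO(p\Omega_i+p^2)$, where
$$X_a=Ke_a\log\big(q(1-f)\big)-\chi\sum_{j\in a}\ \sum_{b\in\cN_j\setminus\{a\}}e_b .$$
Here the twins of $i$ cause an error $\tO(pw_i)$, and the term $j=i$ an error $\tO(p\sqrt{p\omega_i})\lesssim p^2+p\omega_i$. By Cauchy--Schwarz,
\begin{equation}
\label{Xa}
X_a^2\lesssim e_a^2+p\sum_{j\in a}\sum_{b\in\cN_j}e_b^2\lesssim p\Omega_i .
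\end{equation}
In particular $\sigma_a^0=\sigma+\tO(\sqrt p)$ when $i$ is clean.

Put $\bar v_i=V\big(1-\frac\sigma{1-\sigma}\sum_{a\in\cN_i}X_a\big)$. For any numbers $\sigma'_a=\sigma_a^0+\tO(p\Omega_i)$ in $[0,1]$,
\begin{equation}
\label{linear}
\prod_{a\in\cN_i}(1-\sigma_a')\ge\bar v_i-\tO(pV\Omega_i+p^2).
\end{equation}
If $p\Omega_i\le\ell^{-C}$ with $C$ large, this is Taylor's formula. Otherwise it is trivial, since $\bar v_i\lesssim V\lesssim pV\Omega_i$. When $\cE=0$ we have exactly $\sigma^0_a=\sigma$ and $\bar v_i=V$.

To sum over $i$, use the first bound in \eqref{Xa} and $n_a=K(1+e_a)$:
$$\sum_an_aX_a=K^2\Big[\log\big(q(1-f)\big)-(L-1)\chi\Big]\sum_ae_a+\tO\Big(K\sum_ae_a^2\Big).$$
The square bracket is $\partial_K\log\sigma+\tO(p^2)$, and $\partial_KV=-LV\frac\sigma{1-\sigma}\partial_K\log\sigma$. With \eqref{sume} this gives
\begin{equation}
\label{sumlinear}
\sum_i\bar v_i=NV+\frac{K^2}L\partial_KV\sum_ae_a+\tO\big(pV\cE+p^{1.95}N\big).
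\end{equation}

\subsection{Switching on the correlations}

Fix a partition of $J$ into {\sl cells} and $t\in[0,1]$. For each variable $k$ take independent bits $\xi_k$ and $\xi_{k,\Gamma}$, one for each cell $\Gamma$, which vanish with probabilities $q^t$ and $q^{1-t}$ respectively. A variable $j\in\Gamma$ {\sl sees} the value $\max(\xi_k,\xi_{k,\Gamma})$ in place of $x_k$, and $B_j$ is computed from these values. The law of each cell does not depend on $t$. The cells are independent at $t=0$, and $t=1$ is the original model.

We regard $B$ as the set $\{j:B_j=1\}$. Let $Z_k$ be the set of variables added to $B$ when $\xi_k$ is set to one. For any function $\Phi$, differentiating the laws of the bits gives
\begin{equation}
\label{russo}
\frac d{dt}\EE\,\Phi(B)=\rho\sum_k\EE\Big[\Phi(B\cup Z_k)-\Phi(B)-\sum_\Gamma\big(\Phi(B\cup(Z_k\cap\Gamma))-\Phi(B)\big)\Big].
\end{equation}
The estimates below are uniform in $t$ and in the partition.

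Consider $n$ clauses which lie in distinct tests and belong to at most three variables of $J$. We claim that
\begin{equation}
\label{clauses}
\PP(\text{all $n$ clauses are satisfied})\le(1+o(1))z^n=O(2^{-n}).
\end{equation}
Indeed, two tests share $O(p^{\eps-1})$ variables, by the bound on $w$. So $\tO(p^{\eps-1})$ variables lie in more than one of the clauses, and each lies in at most three. Each of these {\sl shared} variables is seen as defective by some owner of the clauses with probability at most $3p$. Given the shared variables, the clauses containing none that is so seen are satisfied independently, with probabilities at most $z'=z(1+O(p^{\eps/2}))$. The result is at most $z'^n(1+O(p))^{\tO(p^{\eps-1})}$, which proves \eqref{clauses} since $n\le3L$.

A {\sl link} consists of a pair $\{j,j'\}\subset J$ and a variable $k\in D_j\cap D_{j'}$. Its {\sl weight} is $p^32^{s(j,j')}$ if $k\notin\{j,j'\}$, and $p^2$ otherwise. Its event is $E=\{j,j'\in Z_k\}$. If $j\in Z_k$ and $j\ne k$, the $L-2$ clauses of $j$ avoiding $k$ are satisfied. Keeping one clause per test in \eqref{clauses}, we see that $\rho\PP(E)$ is at most a constant times the weight.

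\begin{lemma}
\label{cov}
The links in which $j,j'$ are twins have total weight $\tO(p\Omega_i)$. The law of $B$ is within total variation distance $\tO(p(1+\Omega_i))$ of the product of its marginals.
\end{lemma}

\begin{proof}
A pair of twins has $\tO(1/p)$ links, none with $k\in\{j,j'\}$. Their total weight is $\tO(p^2\sum_{j\in J}w_j)\lesssim p\Omega_i$.

Two members of $J_a$ lying in a common test $b\notin\cN_i$ are twins, so
$$\sum_{b\notin\cN_i}|b\cap J|^2\le L\sum_{a\in\cN_i}\sum_{b\notin\cN_i}|b\cap J_a|^2\lesssim p^{-1}(1+\Omega_i).$$
This bounds the number of links with $k\in\{j,j'\}$. The number $d(k)$ of variables of $J$ having $k$ in a clause satisfies
\begin{equation}
\label{dk}
d(k)\le\sum_{b\in\cN_k\setminus\cN_i}|b\cap J| .
\end{equation}
The other links thus number at most $\sum_kd(k)^2\lesssim p^{-2}(1+\Omega_i)$. All links together have weight $\tO(p(1+\Omega_i))$.

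For $\Phi=B_jB_{j'}$, with $j,j'$ in different cells, the bracket in \eqref{russo} is $\mathbf 1(j,j'\in Z_k)$. For $j,j'$ in the same cell, the covariance is that of the original model, which the previous case covers at $t=1$. Hence the sum of ${\rm Cov}(B_j,B_{j'})$ over all pairs is $\tO(p(1+\Omega_i))$.

We finish with a standard argument for associated variables \cite{Newman,BK}. Let $0\le\Phi\le1$, order $J$, and replace the $B_j$ by independent copies, starting from the last. The step at $j$ changes $\EE\Phi$ by ${\rm Cov}(B_j,\Psi)$, where $\Psi\in[-1,1]$ is a function of $(B_l)_{l<j}$. Both functions $2\sum_{l<j}B_l\pm\Psi$ are increasing. By Harris' inequality the change is at most $2\sum_{l<j}{\rm Cov}(B_j,B_l)$ in absolute value.
\end{proof}

\subsection{Contribution of one link}

Now let $i$ be clean. If a test $a\in\cN_i$ shares $n\ge2$ variables with another test, these are twins of each other, so $4pn(n-1)\le\Omega_i<1$. With \eqref{dk} this gives
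\begin{equation}
\label{sparse}
|b\cap J|\lesssim p^{-1/2}\quad(b\notin\cN_i),\qquad d(k)\lesssim p^{-1/2}\quad(\text{all }k).
\end{equation}

Call a link {\sl simple} if $j,j'$ are clean, $k\notin J\setminus\{j,j'\}$, and $k\in b$ whenever $j,j'$ share a test $b\notin\cN_i$.

Among the links with $j,j',k$ all clean, only $\tO(1/p)$ are not simple. To see this, recall that a clean variable is determined by two of its tests. If $k\in J\setminus\{j,j'\}$, the link is determined by $k$, two tests of $k$ and two tests of $i$. If $j,j'$ share a test $b\notin\cN_i$ and $k\notin b$, then $j'$ is determined by $j$, $b$ and a test of $i$, and $k$ by a test of $j$ and a test of $j'$. These exceptional links have total weight $\tO(p^2)$.

\begin{lemma}
\label{link}
Let $i$ be clean, and consider a simple link with $j,j'$ in different cells. Then
$$\PP(E)=(1+o(1))\times\begin{cases}
f^2&\text{if $j,j'$ share no test outside $\cN_i$,}\\
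2^tf^2&\text{if they share such a test and $k\notin\{j,j'\}$,}\\
f&\text{if $k\in\{j,j'\}$.}
\end{cases}$$
Given $E$, we have $Z_k=\{j,j'\}$ with probability $1-\tO(\sqrt p)$. Moreover the conditional law of $(B_l)_{l\ne j,j'}$ is within total variation distance $\tO(\sqrt p)$ of the product of the unconditioned marginals.
\end{lemma}

\begin{proof}
Since $j,j'$ are clean, their clauses have size $K(1+O(\sqrt p))$. For $k\notin\{j,j'\}$, the event $E$ says that $j$ and $j'$ see themselves as zeros, that their two clauses containing $k$ are unsatisfied, and that their other $2L-4$ clauses are satisfied.

In the first case all the clauses lie in distinct tests, and $\PP(E)=(1+o(1))(1-z)^2z^{2L-4}$. The lower bound follows by requiring all shared variables to be zero, which has probability $1-o(1)$ and leaves disjoint clauses of size $K(1+\tO(p^\eps))$. The upper bound follows from \eqref{clauses}, since the unshared parts of the two unsatisfied clauses are independent of the rest. In the second case the two clauses containing $k$ lie in the same test and are disjoint from the others. The factor $(1-z)^2$ is then replaced by $q^{(2-t)K}=(1+o(1))2^{t-2}$.

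If $k=j$, then $\PP(j'\in Z_k)=(1+o(1))(1-z)z^{L-2}$. Also $j\in Z_k$ unless $B_j=1$, and $\PP(j'\in Z_k,B_j=1)=O(p^2)$ by \eqref{clauses}. As $z\to1/2$, the three formulas follow.

Let $U=D_j\cup D_{j'}$. For $l\in J\setminus\{j,j'\}$ let $B_l^-$ be the value of $B_l$ when all bits of variables in $U$ are set to zero. Let $B_l^+$ be its value when $\xi_k$ is set to one. Then $B_l^-\le B_l\le B_l^+$, and the vector $B^-$ is independent of $E$. We can have $B^+_l\ne B^-_l$ only in one of three ways.
\begin{enumerate}
\item $l\in U$ and $l$ sees itself as defective. By \eqref{sparse} there are $\tO(p^{-1/2})$ choices of $l$, each of probability $O(p)$.
\item $k$ lies in a clause of $l$, and the other clauses of $l$ are satisfied. There are $d(k)\lesssim p^{-1/2}$ choices, each of probability $O(p)$.
\item $l$ sees as defective some $k'\in U\setminus\{k\}$ lying in one of its clauses, and its clauses avoiding $k,k'$ are satisfied. There are at most $\sum_{k'\in U}d(k')\lesssim p^{-3/2}$ choices of $(l,k')$, each of probability $O(p^2)$.
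\end{enumerate}
These probability bounds hold both unconditionally and given $E$. For the latter, apply \eqref{clauses} to the clauses required here together with those required by $E$, after dropping the clauses which contain the specified defective and keeping one clause per test. Only $O(1)$ clauses are dropped, because $j$ and $j'$ have no twins. Then divide by $\PP(E)$.

Thus $B^+=B^-$ with probability $1-\tO(\sqrt p)$, with or without conditioning on $E$. On this event $Z_k\subset\{j,j'\}$. The last claim follows from the independence of $B^-$ and $E$, together with Lemma~\ref{cov}.
\end{proof}

\subsection{Summing over the loops}

Let $i$ be clean. We write $Y_n(a)$ and $Y_n(i)$ for the numbers of clean $n$-loops through a test $a$ and through $i$. We write $Y_6'(a)$ for the number of other $6$-loops through $a$.

\paragraph{Correlations inside a test.}
Apply \eqref{russo} with cells of size one and $\Phi=\mathbf 1(a\text{ is open})$. The bracket is $\mathbf 1(a\text{ is open})(|Z_k\cap J_a|-1)^+$. The last factor is at most the number of pairs in $Z_k\cap J_a$, and equals one when $Z_k$ is such a pair.

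A link whose pair lies in $J_a$ and is not a pair of twins corresponds to a $6$-loop through $a$. If the link is simple it contributes $(1+o(1))\sigma pf^2$, by Lemma~\ref{link}. Bounding the other links by their weights, we get
\begin{equation}
\label{inside}
0\le\sigma_a-\sigma_a^0\le(1+o(1))\,\sigma pf^2Y_6(a)+O(p^3)Y_6'(a)+\tO(p\Omega_i+p^2).
\end{equation}
When $\cE=0$, all but $\tO(1/p)$ of the $6$-loops through $a$ avoid $i$ and give simple links. The second inequality is then an equality.

\paragraph{Correlations between tests.}
Now apply \eqref{russo} with the cells $J_a$ and $\Phi=\mathbf 1(\text{no test is open})$. The bracket is the indicator that at least two tests are open and that $Z_k$ meets $J_a$ for every open $a$. This event contains the disjoint events
$$\{Z_k=\{j,j'\}\text{ and exactly }a,a'\text{ are open}\},\qquad j\in J_a,\ j'\in J_{a'},\ a\ne a'.$$
For a simple link, Lemma~\ref{link} and $\tO(\sqrt p)=o(V)$ show that such an event has probability
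$$(1+o(1))\,\sigma^2(1-\sigma)^{L-2}\,\PP(E)=(1+o(1))\,\nu^2V\,\PP(E).$$

Apart from $\tO(1/p)$ exceptions, each clean $8$-loop through $i$ gives its own simple link of the first kind in Lemma~\ref{link}. A clean $6$-loop through $i,j,j'$, with test $b$ opposite to $i$, gives the simple links $k=j$, $k=j'$ and $k\in b\setminus J$. By \eqref{sparse} there are $(1+o(1))K$ of the last kind. For such a loop the sum of $\int_0^1\rho\PP(E)\,dt$ is
$$(1+o(1))\Big(2pf+pKf^2\int_0^12^t\,dt\Big)=(1+o(1))\big(1+(\log2)^2\big)f^2 .$$
Therefore
\begin{equation}
\label{between}
v_i\ge\prod_{a\in\cN_i}(1-\sigma_a)+(1+o(1))\,\nu^2Vf^2\Big[pY_8(i)+\big(1+(\log2)^2\big)Y_6(i)\Big]+\tO(p^2).
\end{equation}

When $\cE=0$ this is again an equality. Indeed, the bracket in \eqref{russo} vanishes unless $E$ occurs for a link joining two different cells. All such simple links have been listed, and the others have total weight $\tO(p^2)$. For a simple link, $\PP(E,\,Z_k\ne\{j,j'\})=o(V)\PP(E)$ by Lemma~\ref{link}.

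\begin{proof}[Proof of Proposition \ref{expansion}]
The bracket just considered is non-negative, so $v_i\ge\prod_a(1-\sigma_a)$ for every $i$. If $i$ is not clean, then $\Omega_i\ge1$. Lemma~\ref{cov} and \eqref{linear} give $v_i\ge\bar v_i-\tO(pV\Omega_i)$.

If $i$ is clean, then $\sigma_a-\sigma^0_a\lesssim p$ by Lemma~\ref{cov}, so
$$\prod_a(1-\sigma_a)=\prod_a(1-\sigma_a^0)-(1+o(1))\frac V{1-\sigma}\sum_a(\sigma_a-\sigma_a^0).$$
Insert this in \eqref{between}, use \eqref{linear} and \eqref{inside}, and sum over $i$ with \eqref{sumlinear}.

A clean $8$-loop is counted in \eqref{between} by its four variables, and a clean $6$-loop by its three. A clean $6$-loop is also counted in \eqref{inside} by at most $3K(1+o(1))$ pairs $(i,a)$, and by exactly $3K$ if $\cE=0$. Since $pK\to\log2$, the coefficient of $Y_6$ is
$$3\nu Vf^2\Big[\nu\big(1+(\log2)^2\big)-\log2+o(1)\Big]=-(3A+o(1))\,\nu Vf^2 .$$

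The $6$-loops which are not clean cost $O(p^2V)$ each. It remains to show that there are $\tO(\cE/p)$ of them. Three tests whose pairwise intersections have sizes $\alpha_1\ge\alpha_2\ge\alpha_3$ carry at most $\alpha_1^2\alpha_2$ such loops. The sum of $\alpha_1^2$ over pairs of tests with $\alpha_1\ge2$ is $O(\sum_jw_j)$. Given the pair, the sum of $\alpha_2$ over the third test is $\tO(1/p)$. If instead $\alpha_1=1$, the loop is determined by a variable which is not clean, one of its neighbors, and three tests of these two variables. At most $\sum_i\Omega_i\lesssim\cE$ variables are not clean, so both cases give $\tO(\cE/p)$ loops.

This proves the inequality. When $\cE=0$, every step was an equality.
\end{proof}

\section{Perspectives}
\label{persp}

Theorems~\ref{thm2} and~\ref{thm3} are asymptotic in $p$, and we have not computed $p_0$. The example of Sec.~\ref{design} shows that loops can improve a regular-regular graph already at $p=0.1$. In our construction the number of planes through a test is $Q\simeq0.06\,L$. Extrapolating the expansion to realistic values of $p$ therefore suggests using single planes of order close to $K$. It would be useful to test this numerically.

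The exact value of $\tau(p)$ at a given small $p$ remains open, as does the question of whether a finite design attains it. Finally, the gain comes entirely from the sure ones, whose identification relies on error-free tests. With faulty tests, one would like to know whether short loops still help an inference procedure such as Belief Propagation.

\end{document}
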